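# Screening-Off and the Limits of Ordinal Invariance: A Converse to a No-Go Theorem

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Sober and Steel proved that when $n$ common causes jointly screen-off two effects from each other, no one of them does so alone, given non-degeneracy, influence, and ordinal invariance. This article determines how far ordinal invariance can be weakened. Suppose that the effects are dichotomous, that all combinations of causes have positive probability, and that raising any cause raises the probability of both effects in every context. Suppose also that every change to at most $k$ causes ($1\le k<n$) moves the two probabilities in the same direction. Then a set that omits between 1 and $k$ causes cannot screen-off. I prove that nothing else is forbidden: given sufficiently many states per cause, one may choose freely which of the smaller sets screen-off. For $k=1$, twelve states per cause suffice for every $n$, and the causes can be arbitrarily close to independent, although exact independence prevents every incomplete set from screening-off. Two further no-go theorems mark the limits of this freedom. It fails for three or more dichotomous causes. And if causes with a fixed number of states are sufficiently close to uniformly distributed, and all sets omitting two of them screen-off, then some influences must be exponentially weak.

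- 1 *Introduction*
- 2 *Unanimity and Ordinal Invariance Conditions*
- 3 *A No-Go Theorem for Each Order of Invariance and its Converse*
- 4 *A More Economical Converse: Few States and Nearly Independent Causes*
- 5 *Two No-Go Theorems that Limit Theorems 2a and 2b*
- 6 *Unanimity and Ordinal Invariance: Similarity and Difference*
- *Appendix*

## 1 Introduction

A gardener grows tomatoes and beans. Extra sun helps both crops, and so does extra rain. Suppose that sun and rain together screen-off one harvest from the other: once the weather is known, news about the tomatoes says nothing more about the beans. Sun alone will not screen-off, since good tomatoes then indicate rain, and rain helps the beans.

One might expect that leaving out both causes would make matters worse. It need not, because sunny summers tend to be dry. Let sun, $C_1$, and rain, $C_2$, each take the values $\pm1$ with equal probability, and let them agree in one year out of ten. If the probabilities of the two good harvests are

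$$\tfrac12+\tfrac1{10}(2C_1+C_2)\quad\text{and}\quad \tfrac12+\tfrac1{10}(C_1+2C_2),$$

then the harvests are unconditionally independent.

A single cancellation like this is easy to arrange. With $n$ causes, however, there are $2^n$ sets of causes, and a set screens-off only if there is a cancellation for every assignment of states to its members. All these cancellations must come from one distribution of the causes and one table of probabilities for each effect. Which sets can screen-off together?

The closest earlier work is that of Sober and Steel ([2013]). Their Corollary 3 says that if the composite cause screens-off, then no component cause does. Its main hypothesis is ordinal invariance. Each cause must have a state such that, with the cause held there, the changes to the other $n-1$ causes that favour the first effect all favour the second, or all disfavour it. They show by examples with two and three independent causes (their Theorems 5a and 5b) that this hypothesis cannot simply be dropped. Hofer-Szabó and Rédei ([2004]) had obtained a related no-go result from a condition on changes to all the causes at once.

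Conditions of this kind are demanding. The gardener may know that sun, rain, and compost each help both crops without knowing whether the two crops agree about trading some sun for some compost. So it matters what follows when agreement is assumed only for changes to a few causes at a time.

If the causes are independent and each helps both effects, the answer is classical. No incomplete set screens-off, by the correlation inequality of Harris ([1960]) and Esary *et al.* ([1967]). The same holds under the form of positive dependence called total positivity (Fortuin *et al.* [1971]), whose consequences for conditional independence are developed by Fallat *et al.* ([2017]).¹ VanderWeele ([2008]) and VanderWeele and Robins ([2009]) use monotonic effects to determine the signs of biases and associations, and give counterexamples when their conditions are relaxed. Without any monotonicity, Šimeček ([2027]) has classified the conditional independence structures of four dichotomous variables, which covers two dichotomous causes and two effects.

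I give a classification for any number of causes with finitely many states, and for invariance under changes to any given number of them (Section 3). I then show that, for changes to one cause at a time, every pattern in the classification occurs with twelve-state causes that are as nearly independent as one likes (Section 4). I know of no earlier result of either kind. Section 5 proves two restrictions on such examples.

> ¹ These inequalities say that increasing functions have non-negative covariance, and their hypotheses survive conditioning on some of the causes. For strictness, write each strictly increasing function as an increasing function plus a small positive multiple of an omitted cause.

## 2 Unanimity and Ordinal Invariance Conditions

Let $C_1,\dots,C_n$ be causes, with $n\ge2$, and write $[n]=\{1,\dots,n\}$. Each cause has a finite, linearly ordered set of at least two states. The effects $E_1$ and $E_2$ take the values 0 and 1. A *model* consists of three functions of the state $x=(x_1,\dots,x_n)$ of the composite cause $C$:

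$$p(x)=Pr(C=x),\qquad f(x)=Pr(E_1=1|C=x),\qquad g(x)=Pr(E_2=1|C=x).$$

Three things are assumed of every model. The composite cause screens-off $E_1$ from $E_2$. The values of $f$ and $g$ lie strictly between 0 and 1. And $p(x)>0$ for all $x$, which is Sober and Steel's non-degeneracy condition.

A *context* $F$ for a set $S\subseteq[n]$ is an event that fixes the states of the causes in $S$. It *omits* the causes in $U=[n]\setminus S$. Since the composite cause screens-off, the covariance of $E_1$ and $E_2$ given $F$ equals

$$Cov(f,g|F)=\tfrac12\sum_{x,x'\in F}p(x|F)\,p(x'|F)\,\big(f(x)-f(x')\big)\big(g(x)-g(x')\big).\tag{1}$$

The set $S$ *screens-off* precisely when this number is zero in all its contexts. For the empty set, this means that the effects are independent. The *pattern* of a model is the family of all sets that screen-off. It always contains $[n]$.

Here are the two conditions to be studied.

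**Unanimity:** Both $f$ and $g$ are strictly increasing in each cause, whatever the states of the other causes.

**Ordinal invariance of order $k$ (OI$_k$):** Whenever distinct states $x$ and $x'$ differ in at most $k$ causes,
$$\big(f(x)-f(x')\big)\big(g(x)-g(x')\big)>0.$$

Unanimity expresses the familiar idea that a positive causal factor raises the probability of its effect against every background (Cartwright [1979]; Eells and Sober [1983]). It implies OI$_1$. At the other end of the scale, OI$_{n-1}$ implies the hypotheses of Sober and Steel's Corollary 3, and OI$_n$ is the ordering condition of Hofer-Szabó and Rédei. I have stated both conditions in strong forms, allowing no ties and no exceptional contexts, because this strengthens the existence theorems that follow.

## 3 A No-Go Theorem for Each Order of Invariance and its Converse

Suppose that OI$_k$ holds and that $F$ omits between 1 and $k$ causes. Every term of (1) with $x\ne x'$ is positive, so screening-off fails. This is the argument of Sober and Steel's Theorem 6. The first result says that in all the remaining contexts, the covariances can be set independently of one another.

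**Theorem 1 (all other covariances are free)**

Let $1\le k<n$. There exist finite state sets for the $n$ causes, functions $p$ and $g$, and a number $\kappa>0$ with the following property. Assign any number $r_F\in[-\kappa,\kappa]$ to each context $F$ that omits more than $k$ causes. Then there is an $f$ such that $(p,f,g)$ is a unanimous model satisfying OI$_k$, and $Cov(f,g|F)=r_F$ for all these $F$.

The proofs of this and the later theorems are in the Appendix. The idea here is to make each context be dominated by a cluster of states, any two of which are incomparable and differ in more than $k$ causes. Neither condition restricts $f$ and $g$ within a cluster. The work lies in arranging the clusters so that they serve all contexts at once, and in showing that the resulting equations are independent.

Taking $r_F=0$ for the contexts of chosen sets and $r_F=\kappa$ for the others gives the classification.

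**Corollary 1**

Let $1\le k<n$. A family of subsets of $[n]$ is the pattern of some unanimous model satisfying OI$_k$ if and only if it contains $[n]$ and contains no set that omits between 1 and $k$ causes.

The case $k=n-2$ shows how little room there is for improvement in Sober and Steel's result.

**Corollary 2**

For every $n\ge3$ there is a unanimous model in which every change to at most $n-2$ causes moves the probabilities of both effects in the same direction, and yet the composite cause and each of its $n$ components screen-off.

So their hypothesis has to reach simultaneous changes to $n-1$ causes. Changes to $n-2$ causes are not enough, even if invariance is required in every context and unanimity is added.

## 4 A More Economical Converse: Few States and Nearly Independent Causes

The causes used to prove Theorem 1 have a great many states and are strongly dependent. One might hope that a stronger no-go theorem holds once the number of states is fixed, or once the dependence is slight.

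Counting encourages the first hope. Suppose that each cause has six states. For all sets omitting two or more causes to screen-off, $7^n-6^n-n6^{n-1}$ equations must hold, and a model has fewer than $3\cdot6^n$ parameters. The ratio of equations to parameters grows exponentially. The second hope is encouraged by the classical result for independent causes.

For unanimity, both hopes fail. Call a model with $q$ states per cause *$\delta$-uniform* if $|q^np(x)-1|\le\delta$ for all $x$. For small $\delta$, its causes are nearly independent in every context.

**Theorem 2a (six states)**

For every $n\ge2$ and $0<\delta\le1$, there is a unanimous, $\delta$-uniform model with six states per cause in which every set that omits at least two causes screens-off. In this model, raising any cause raises both $f$ and $g$ by at least $c_n\delta^{n-1}$, where $c_n>0$ depends only on $n$.

The model can be written down in full. Table 1 lists six functions of a state $s$.

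**Table 1.** The functions used in Theorem 2a

| $s$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $a$ | −9 | −2 | −1 | 1 | 2 | 9 |
| $b$ | 1 | −2 | 1 | −1 | 2 | −1 |
| $c$ | −5 | 5 | 0 | 0 | 5 | −5 |
| $a'$ | −6 | −5 | −4 | 4 | 5 | 6 |
| $b'$ | −1 | 2 | 5 | −5 | −2 | 1 |
| $c'$ | 7 | 7 | −14 | −14 | 7 | 7 |

For small $\varepsilon>0$, put

$$L(s)=\begin{pmatrix}1&\varepsilon b(s)\\ a(s)&\varepsilon c(s)\end{pmatrix},\qquad R(s)=\begin{pmatrix}1&\varepsilon b'(s)\\ a'(s)&\varepsilon c'(s)\end{pmatrix},\qquad u=\begin{pmatrix}1\\0\end{pmatrix}.\tag{2}$$

Multiply these matrices in opposite orders to obtain two vectors:

$$\phi=\begin{pmatrix}\phi_0\\ \phi_1\end{pmatrix}=L(x_1)\cdots L(x_n)u,\qquad \gamma=\begin{pmatrix}\gamma_0\\ \gamma_1\end{pmatrix}=R(x_n)\cdots R(x_1)u.\tag{3}$$

Apart from rescaling $f$ and $g$ to lie between 0 and 1, the model is

$$p=6^{-n}\phi_0\gamma_0,\qquad f=\phi_1/\phi_0,\qquad g=\gamma_1/\gamma_0.\tag{4}$$

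Table 1 is designed so that averaging over a cause cuts both products at that cause. Because the products run in opposite directions, one cut leaves the effects linked through the omitted cause itself. A second cut, anywhere, breaks the link. Exponentially many equations thus follow from a few orthogonality relations in the table.

Splitting each state in two allows screening-off to be removed from any chosen sets without disturbing the rest.

**Theorem 2b (twelve states)**

Let $n\ge2$ and $\delta>0$. Every family of subsets of $[n]$ that contains $[n]$ and contains no set of size $n-1$ is the pattern of a unanimous, $\delta$-uniform model with twelve states per cause.

Unanimous models with twelve states per cause therefore have just one possible pattern when the causes are independent. With an arbitrarily small allowance for dependence they have exactly $2^{2^n-n-1}$.

## 5 Two No-Go Theorems that Limit Theorems 2a and 2b

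Sober and Steel found that dichotomous causes obey restrictions that other causes escape. The same is true here.

**Theorem 3a (dichotomous causes)**

Suppose that a model with $n\ge3$ is unanimous and that $C_1$, $C_2$, and $C_3$ are dichotomous. Let $T=\{4,\dots,n\}$. Then at least one of $T$, $T\cup\{1\}$, $T\cup\{2\}$, and $T\cup\{3\}$ fails to screen-off.

Each of these four sets omits at least two causes, so neither Theorem 2a nor Theorem 2b holds with two states per cause. Still, dichotomous causes cannot make incomplete screening-off rare.

**Theorem 3b**

For every $n\ge2$ and $\delta>0$, there is a unanimous, $\delta$-uniform model with dichotomous causes in which a set screens-off whenever it omits both $C_{2j-1}$ and $C_{2j}$ for some $j\le n/2$. In particular, every set of fewer than $\lfloor n/2\rfloor$ causes screens-off, and so does a proportion at least $1-(3/4)^{\lfloor n/2\rfloor}$ of all sets.

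The second restriction concerns the strength of the causes. In the model (4), the influence of successive causes on $E_1$ falls off geometrically, and their influence on $E_2$ falls off in the reverse order. Such decay cannot be avoided. Define the *range* of $C_i$ at $x$ to be the increase in $f$ when $C_i$ goes from its lowest to its highest state, with the other causes held as in $x$.

**Theorem 4 (some influence must be exponentially weak)**

Suppose that a unanimous model with $q$ states per cause is $\delta$-uniform, where $\delta\le1/(64q^4)$, and that every set omitting exactly two causes screens-off. Then at every $x$, some cause has range at most $(32q^4\delta)^{n-1}$.

The same holds for $g$. By the last sentence of Theorem 2a, the exponent $n-1$ on $\delta$ is best possible for six-state causes.

## 6 Unanimity and Ordinal Invariance: Similarity and Difference

Both conditions can be summarized by saying that the causes bear on the two effects in the same way. With two causes the summary does no harm, since unanimity then implies the hypotheses of Sober and Steel's Corollary 3. With more causes it hides an important difference. Ordinal invariance of high order requires the effects to agree about trade-offs among causes. By Corollary 1, agreement about trade-offs among $k$ causes guarantees that the omission of up to $k$ causes leaves a correlation behind. It guarantees nothing about the omission of $k+1$.

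This bears on how one should read the discovery of a set that screens-off. Someone who assumes unanimity, and assumes that the complete cause screens-off, may conclude that the set does not lack exactly one cause. She may not conclude on those grounds that it is complete. Nor is the matter settled by checking that screening-off persists as further causes are added. In Theorem 2a it persists, in whatever order they are added, until just one is missing.

All the examples are finely tuned, and they violate faithfulness. They do not show that such cancellations are common in nature, and they leave Sober and Steel's theorems intact. They show that the cancellations cannot be excluded by knowing the direction in which each cause acts, even together with the knowledge that the causes are nearly independent.

Some quantitative questions remain open. The least number of states for which the pattern of Theorem 2a occurs in a unanimous model for every $n$ lies between three and six. For the patterns of Theorem 2b it lies between three and twelve. I also do not know whether, for fixed $k\ge2$, Corollary 1 holds with a number of states that is independent of $n$.

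## Appendix: Proofs of Theorems 1–4

Applying increasing affine maps to $f$ and $g$ preserves unanimity and OI$_k$, and multiplies all covariances by one positive constant. The constructions may therefore use real-valued $f$ and $g$, to be rescaled at the end.

**Lemma 1**

Fix $d\ge1$, and give the grid $\{0,\dots,m-1\}^d$ the uniform distribution. For all sufficiently large $m$, there is a function $\psi$ on the grid such that the linear functionals

$$\varphi\mapsto Cov(\varphi,\psi\,|\,t_I=s),\qquad I\subsetneq[d],\quad s\in\{0,\dots,m-1\}^I,$$

are linearly independent. Here $t_I$ denotes the coordinates of the grid point $t$ that are indexed by $I$.

*Proof*

For non-empty $I\subseteq[d]$, let $\mathcal L_I$ be the span of those functions of $t_I$ that ignore at least one coordinate in $I$. Call a function $G$ of $t_I$ *good* if $h\in\mathcal L_I$ and $hG\in\mathcal L_I$ together imply $h=0$.

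We first show that good functions exist. A *box* is a product of two-element sets, one for each coordinate in $I$. The alternating sum of any $h\in\mathcal L_I$ over the corners of a box is zero. Colour the points of $\{0,\dots,m-1\}^I$ with 0 and 1 by independent fair tosses. For a point $t$, the $m-1$ boxes

$$\prod_{i\in I}\{t_i,\ t_i+j \bmod m\},\qquad j=1,\dots,m-1,$$

meet pairwise only in $t$. The probability that none of them has all its other corners in a given colour is at most $(1-2^{-2^d})^{m-1}$. For large $m$ this is less than $1/(2m^d)$. Hence there is a colouring $G$ in which every point has such a box for each colour.

For this colouring, a member of $\mathcal L_I$ that vanishes on one colour class vanishes everywhere. Suppose that $h,hG\in\mathcal L_I$. Since $hG$ vanishes on colour 0, we have $hG=0$. Then $h$ vanishes on colour 1, so $h=0$. Thus $G$ is good.

Goodness says that the map $h\mapsto hG$, from $\mathcal L_I$ to the space of functions modulo $\mathcal L_I$, is injective. The matrix of this map is linear in $G$. Some maximal minor is therefore a non-zero polynomial in $G$, and $G$ is good wherever that polynomial is non-zero. The map taking $\psi$ to its conditional mean $\psi_I$ given $t_I$ is linear and onto. A finite product of non-zero polynomials is non-zero, so we can choose $\psi$ with $\psi_I$ good for every non-empty $I$, including $I=[d]$.

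A linear relation among the stated functionals amounts to an identity

$$\sum_{I\subsetneq[d]}h_I(t_I)\,(\psi-\psi_I)=0.$$

Put $H=\sum h_I$ and $K=\sum h_I\psi_I$. Both belong to $\mathcal L_{[d]}$, and $H\psi=K$. By goodness, $H=K=0$.

Suppose that some $h_I$ is non-zero, and choose such an $I$ maximal under inclusion. It is non-empty, since otherwise $H=h_\emptyset\ne0$. Fix the coordinates outside $I$. Every other non-zero term of $H$ or $K$ ignores some coordinate in $I$. The equations $H=K=0$ then give $h_I\in\mathcal L_I$ and $h_I\psi_I\in\mathcal L_I$, contrary to the goodness of $\psi_I$. □

### Proof of Theorem 1

*The shape of a cluster.* List the subsets of $[n]$ with more than $k$ elements as $\mathcal U=\{W_0,\dots,W_{d-1}\}$. Choose $m\ge2$ so large that Lemma 1 holds in all dimensions up to $d$.

Let $w_j\in\mathbb Z^n$ have the entry $1-|W_j|$ at one element of $W_j$, the entry 1 at its other elements, and 0 elsewhere. Its entries sum to zero, and its support is exactly $W_j$ because $|W_j|\ge2$. For $t\in\{0,\dots,m-1\}^{\mathcal U}$, put

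$$z(t)=\sum_j t_{W_j}(mn)^jw_j.$$

In each coordinate of $z(t)-z(t')$, the coefficients of the powers of $mn$ have absolute value less than $mn$. The lowest non-zero term cannot be cancelled by higher ones. Hence

$$z(t)_i=z(t')_i\iff t_W=t'_W\text{ for every }W\in\mathcal U\text{ that contains }i.\tag{A.1}$$

In particular, distinct $t$ give points that differ in more than $k$ coordinates. For $V\subseteq[n]$, let $Z_V$ be the set of points $z(t)$ such that $t_W=0$ whenever $W\not\subseteq V$. These points vanish outside $V$.

*Placing the clusters.* Let the integer $M$ bound the absolute values of all coordinates of all $z(t)$. Choose a prime $P>(2M+1)^n$, and put

$$\chi(x)=\sum_i(2M+1)^{i-1}x_i \pmod P.$$

This map is injective on the integer points of $[-M,M]^n$.

The states of each cause will be the integers from $-P-M$ to $P+M$. Call a state *inner* if its absolute value is at most $P$. Call a point $o$ of the state space a *base point* if $\chi(o)=0$. The coefficients of $\chi$ are invertible modulo $P$. So any point can be made a base point by resetting any one chosen coordinate to a suitable inner state.

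For a base point $o$, let $V(o)$ be the set of its inner coordinates. Its *cluster* is $o+Z_{V(o)}$, which lies within the state space. Clusters are disjoint, because $o+z=o'+z'$ gives $\chi(z)=\chi(z')$, hence $z=z'$ and $o=o'$. List them as $K_1,\dots,K_N$, in non-increasing order of $|V(o)|$.

Let $F$ be a context omitting $U\in\mathcal U$. It contains a base point, so it meets a cluster. Assign $F$ to the first cluster it meets, say $o+Z_V$ with $V=V(o)$.

We claim that $U\subseteq V$. Otherwise, take $i\in U\setminus V$ and $z\in Z_V$ with $o+z\in F$. Reset coordinate $i$ of $o$ to obtain a base point $o'$ with $V(o')=V\cup\{i\}$. Then $o'+z$ lies in $F$ and in the cluster of $o'$, which comes earlier in the list. This contradiction proves the claim.

Identify the cluster with the grid whose coordinates are the $t_W$ with $W\in\mathcal U$ and $W\subseteq V$. By (A.1), its intersection with $F$ is obtained by fixing those $t_W$ with $W\not\subseteq U$. By the claim, $t_U$ is among the coordinates left free. Thus the intersection is a conditioning event of the kind in Lemma 1. Moreover, it determines $F$: the set $U$ is the largest index of a free coordinate, and any point of the intersection supplies the states outside $U$. So distinct contexts assigned to one cluster give distinct conditioning events.

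*The ordering conditions.* Divide the state space into blocks, namely the clusters and the remaining single points. The coordinate sum is constant on each block. Give the blocks distinct integer ranks, with larger sums receiving larger ranks, and let $\rho(x)$ be the rank of the block of $x$.

Suppose that

$$|f-\rho|<\tfrac12\quad\text{and}\quad|g-\rho|<\tfrac12\quad\text{everywhere}.\tag{A.2}$$

Then $f$ and $g$ order points in different blocks strictly as $\rho$ does. Raising a cause raises the coordinate sum, so unanimity holds. Distinct points that differ in at most $k$ coordinates lie in different blocks, so OI$_k$ holds.

On each cluster with more than one point, let $g$ be $\rho$ plus a non-zero multiple of the function $\psi$ from Lemma 1, small enough for (A.2). Elsewhere let $g=\rho$.

*Solving for $f$.* Let $p_\varepsilon(x)$ be proportional to $\varepsilon^j$ on $K_j$ and to $\varepsilon^{N+1}$ off the clusters. Consider the linear map

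$$\Phi_\varepsilon:\ f\mapsto\big(Cov_{p_\varepsilon}(f,g|F)\big)_F,$$

where $F$ ranges over the contexts omitting more than $k$ causes.

As $\varepsilon\to0$, the distribution given $F$ tends to the uniform distribution on the intersection of $F$ with its assigned cluster. So $\Phi_\varepsilon$ tends to a linear map $\Phi_0$. By Lemma 1 and the disjointness of the clusters, the coordinates of $\Phi_0$ are linearly independent. Hence $\Phi_0$ has a right inverse $\Psi$. Also $\Phi_0\rho=0$, because $\rho$ is constant on clusters.

For small $\varepsilon$, the map $\Phi_\varepsilon\Psi$ is close to the identity. Given $r=(r_F)$, put

$$f=\rho+\Psi(\Phi_\varepsilon\Psi)^{-1}(r-\Phi_\varepsilon\rho).$$

Then $\Phi_\varepsilon f=r$. Since $\Phi_\varepsilon\rho\to0$, we can fix $\varepsilon>0$ so that (A.2) holds for all sufficiently small $r$. Take $p=p_\varepsilon$. By (A.2), a single affine map, independent of $r$, rescales $f$ and $g$ into $(0,1)$. □

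### Proof of Theorem 2a

We use (2)–(4). Rows and columns are indexed by 0 and 1, and the constants in $O(\cdot)$ depend only on $n$.

*Unanimity.* Table 1 gives

$$c-ab=(4,1,1,1,1,4),\qquad c'-a'b'=(1,17,6,6,17,1).$$

So $\det L(s)\ge\varepsilon$ and $\det R(s)\ge\varepsilon$ for all $s$.

Let $v$ be any product of at most $n$ matrices $L(\cdot)$ applied to $u$. By induction, $v_0=1+O(\varepsilon)$ and $v_1=O(1)$. Hence $L(s)v=(1,a(s))^T+O(\varepsilon)$. The same holds for $R$, with $a'$ in place of $a$. In particular $\phi_0,\gamma_0=1+O(\varepsilon)$, and $|f|,|g|<10$ for small $\varepsilon$.

Let $x'$ come from $x$ by raising cause $i$ from $s$ to $s'$, and put $v=L(x_{i+1})\cdots L(x_n)u$. Then

$$f(x')-f(x)=\frac{\det[\phi(x),\phi(x')]}{\phi_0(x)\phi_0(x')}=\frac{\det[L(s)v,\,L(s')v]\ \prod_{j<i}\det L(x_j)}{\phi_0(x)\phi_0(x')}.\tag{A.3}$$

Here $\det[L(s)v,L(s')v]=a(s')-a(s)+O(\varepsilon)$, and $a(s')-a(s)\ge1$. So $f(x')-f(x)\ge\varepsilon^{n-1}/2$ for small $\varepsilon$. The same argument, with the order of the causes reversed, applies to $g$. Taking $\varepsilon$ to be a sufficiently small constant multiple of $\delta$ gives $|6^np-1|\le\delta$ and the stated lower bound.

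*The averaging rule.* In Table 1, both $b$ and $c$ are orthogonal to each of $1,a',b',c'$. Both $b'$ and $c'$ are orthogonal to each of $1,a,b,c$. Also $a$ and $a'$ have mean zero, and $aa'$ has mean $\sigma=68/3$. Writing $D=\mathrm{diag}(1,\sigma)$, we obtain

$$\frac16\sum_sL(s)_{\alpha\mu}R(s)_{\beta\nu}=\begin{cases}D_{\alpha\beta}&\text{if }\mu=\nu=0,\\0&\text{otherwise.}\end{cases}\tag{A.4}$$

Let $\Pi=uu^T$. Multiplying a matrix on the right by $\Pi$ sets its column 1 to zero. The matrix $\phi\gamma^T$ is bilinear in $L(x_i)$ and $R(x_i)$. By (A.4), its sum over $x_i$ is unchanged if these two matrices are replaced by $L(x_i)\Pi$ and $R(x_i)\Pi$.

Making this replacement at every $i$ turns $\phi_0$ and $\gamma_0$ into 1. Hence $p$ sums to 1.

*Screening-off.* Let $F$ omit $U$, where $|U|\ge2$. By (4),

$$6^{-n}\sum_{x\in F}\phi\gamma^T=\sum_{x\in F}p\begin{pmatrix}1&g\\ f&fg\end{pmatrix}.\tag{A.5}$$

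The determinant of the right-hand side is $Pr(F)^2\,Cov(f,g|F)$. It suffices to show that the left-hand side has rank at most one.

Let $i<j$ be the two smallest elements of $U$, and make the replacement at $i$ and at $j$. Then $\phi$ becomes the vector $L(x_1)\cdots L(x_i)u$ times a scalar depending only on $x_{i+1},\dots,x_n$. Likewise, $\gamma$ becomes the vector $R(x_n)\cdots R(x_j)u$ times a scalar depending only on $x_1,\dots,x_{j-1}$.

On $F$, the first vector and the second scalar vary only with $x_i$. The second vector and the first scalar do not involve $x_i$. So $\phi\gamma^T$ becomes a column depending only on $x_i$ times a row depending only on the other omitted causes. Its sum over $F$ is a column times a row. □

### Proof of Theorem 2b

Let $\mathcal F$ be the given family. Start from the preceding construction, with $\varepsilon$ fixed and small enough that $|\phi_0\gamma_0-1|<\delta$.

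*Splitting the states.* The new states are the pairs $(s,y)$, with $s\in\{1,\dots,6\}$ and $y\in\{0,1\}$, ordered first by $s$ and then by $y$. For small $\tau>0$, put

$$A=\begin{pmatrix}1&0\\ \sigma\tau&1\end{pmatrix},\quad B=\begin{pmatrix}1&-\tau\\0&1\end{pmatrix},\quad L(s,y)=A^yL(s),\quad R(s,y)=B^yR(s).$$

Define $\phi,\gamma,f,g$ as before, and let $p=12^{-n}\phi_0\gamma_0$. By continuity, for small $\tau$ we have $\phi_0,\gamma_0>0$ and $|12^np-1|<\delta$. Also by continuity, any change to one cause that increases its $s$ increases $f$ and $g$.

It remains to check a change of $y$ from 0 to 1 with $s$ fixed. Since $\det A=\det B=1$, formula (A.3) and its analogue for $g$ show that the changes in $f$ and $g$ have the signs of

$$\det[w,Aw]=\sigma\tau w_0^2\quad\text{and}\quad\det[w',Bw']=\tau (w'_1)^2,$$

where $w$ is close to $(1,a(s))^T$ and $w'$ is close to $(1,a'(s))^T$. Both are positive, because $a'(s)\ne0$. So unanimity holds.

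Direct multiplication gives $ADB^T=D$. Hence (A.4) holds for $L(s,y)$ and $R(s,y)$, with the same right-hand side for each fixed $y$. In particular, $p$ sums to 1.

Now let $F$ be a context for $S$ that omits $U$, where $|U|\ge2$. By (A.4), the sum of $\phi\gamma^T$ over the $s_i$ with $i\in U$ does not depend on $y_U$. By the preceding proof it has rank at most one. Reading off its entries as in (A.5), we find that, given $F$:

- (i) $y_U$ is uniformly distributed;
- (ii) the conditional means of $f$ and $g$ given $y_U$ are constant;
- (iii) $Cov(f,g|F)=0$.

By (ii) and (iii), any functions $f^\circ$ and $g^\circ$ of $y=(y_1,\dots,y_n)$ satisfy

$$Cov(f+\eta f^\circ,\ g+\eta g^\circ\,|\,F)=\eta^2\,Cov(f^\circ,g^\circ|F).\tag{A.6}$$

*Choosing the pattern.* For each $U\subseteq[n]$, let $\theta(U)=0$ if $[n]\setminus U\in\mathcal F$, and let $\theta(U)=1$ otherwise. Note that $\theta(\emptyset)=0$. By Möbius inversion there are numbers $\lambda_W$ such that $\sum_{W\subseteq U}\lambda_W=-\theta(U)$ for all $U$. Put

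$$f^\circ(y)=\sum_W\lambda_W\prod_{i\in W}2y_i,\qquad g^\circ(y)=\prod_{i=1}^n(1-y_i).$$

If $F$ sets some $y_i=1$, then $g^\circ$ vanishes on $F$, and (A.6) is zero. Otherwise, (i) shows that $f^\circ$ has mean $-\theta(U)$ on $F$ and that $g^\circ$ has mean $2^{-|U|}$. The product $f^\circ g^\circ$ is identically zero, because $f^\circ(0)=\lambda_\emptyset=0$. So (A.6) equals $\eta^22^{-|U|}\theta(U)$.

Choose $\eta>0$ small enough that $f+\eta f^\circ$ and $g+\eta g^\circ$ remain strictly increasing. In the resulting model, a set omitting at least two causes screens-off precisely when it belongs to $\mathcal F$. Sets omitting one cause fail by (1), and $[n]$ screens-off. □

### Proof of Theorem 3a

Fix a context for $T$ and work conditionally on it. Write states of the first three causes as strings of three 0s and 1s. Suppose that all four sets screen-off.

For each $i\le3$, the law of total covariance shows that the conditional means of $f$ and $g$ given $C_i$ are uncorrelated. Since $C_i$ is dichotomous, one of these two conditional means is constant. (This standard step, known as weak transitivity, also underlies Sober and Steel's Theorem 4.) The same effect must be involved for two of the three causes. After relabelling, and subtracting a constant from $f$, we may assume that $f$ has mean zero given either state of $C_2$, and given either state of $C_3$.

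For $y,z\in\{0,1\}$, define the affine function

$$h_{yz}(t)=\sum_{w\in\{0,1\}}p(wyz)\,f(wyz)\,\big(g(wyz)-t\big).$$

On each of the events $C_2=y$ and $C_3=z$, the function $f$ has mean zero and is uncorrelated with $g$. So $f\cdot(g-t)$ has mean zero there. In particular $h_{00}+h_{10}=0$ and $h_{10}+h_{11}=0$. Write

$$h=h_{00}=h_{11}=-h_{10}.$$

The point 010 is the least point with $C_2=1$, so $f(010)<0$. The point 110 is the greatest point with $C_3=0$, so $f(110)>0$. Put $t_0=g(010)$ and $t_1=g(110)$, so that $t_0<t_1$. Then $h_{10}$ is positive at $t_0$ and at $t_1$. Hence $h$ is negative at both.

In the negative sum $h_{00}(t_1)$, the term for 000 is positive, so the term for 100 is negative. As $g(100)<t_1$, this gives $f(100)>0$. Therefore

$$h(g(000))=p(100)f(100)\big(g(100)-g(000)\big)>0.$$

In the negative sum $h_{11}(t_0)$, the term for 111 is positive, so the term for 011 is negative. As $g(011)>t_0$, this gives $f(011)<0$. Therefore

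$$h(g(111))=p(011)f(011)\big(g(011)-g(111)\big)>0.$$

But $g(000)<t_0<g(111)$ and $h(t_0)<0$, which is impossible for an affine function. □

### Proof of Theorem 3b

Group the causes into consecutive pairs, each with states $s=(w_1,w_2)\in\{\pm1\}^2$. For $0<\theta<1$, put

$$a=w_1+\theta w_2,\qquad a'=\theta w_1+w_2,\qquad \pi(s)=\frac14\Big(1-\frac{2\theta}{1+\theta^2}w_1w_2\Big).$$

Under the positive distribution $\pi$, each of $a$, $a'$, and $aa'$ has mean zero. If $n$ is odd, the last cause $w$ forms a group by itself, with $a=a'=w$ and $\pi=1/2$.

Use (2) and (3) with one matrix for each group, taking $b=-a$, $b'=-a'$, and $c=c'=0$. Let $f=\phi_1/\phi_0$ and $g=\gamma_1/\gamma_0$. Let $p$ be proportional to $\phi_0\gamma_0$ times the product of the weights $\pi$ of the groups.

The determinants of $L$ and $R$ are $\varepsilon a^2$ and $\varepsilon (a')^2$, which are positive. Both $a$ and $a'$ are strictly increasing in each cause of their group. So (A.3) gives unanimity for small $\varepsilon$. Choosing first $\theta$ and then $\varepsilon$ small enough also gives $p>0$ and $\delta$-uniformity.

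Suppose that $F$ omits both members of a pair. For that pair, the $\pi$-average of $L_{\alpha\mu}R_{\beta\nu}$ is 1 when all four indices are 0, and is 0 otherwise. Thus both its matrices may be replaced by $\Pi$ in the weighted sum of $\phi\gamma^T$ over $F$. The summand then becomes a column depending only on the earlier groups times a row depending only on the later groups. The sum has rank at most one, so $Cov(f,g|F)=0$, as in (A.5).

A set of fewer than $\lfloor n/2\rfloor$ causes misses some pair, and the proportion of sets that meet every pair is $(3/4)^{\lfloor n/2\rfloor}$. □

### Proof of Theorem 4

Fix $x$ and two causes $i$ and $j$. Let $F$ be the context through $x$ that omits just these two. Let $\alpha_i$ and $\alpha_j$ be their largest ranges at points of $F$, and define $\beta_i$ and $\beta_j$ in the same way for $g$. Put $\alpha=\alpha_i+\alpha_j$ and $\beta=\beta_i+\beta_j$. On $F$, the function $f$ varies by at most $\alpha$, and $g$ by at most $\beta$.

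Let $\Gamma$ be the covariance of $f$ and $g$ under the uniform distribution on $F$. By $\delta$-uniformity, each weight $p(y|F)p(y'|F)$ in (1) has relative error at most $16\delta$ compared with its uniform value $q^{-4}$. The true covariance is zero, so

$$\Gamma\le8\delta\alpha\beta.$$

For a lower bound, apply the law of total covariance under the uniform distribution, conditioning on $C_i$. The conditional covariances are non-negative by (1). The conditional means of $f$ and $g$ are increasing in $C_i$, and rise in total by at least $\alpha_i/q$ and $\beta_i/q$. In formula (1) for their covariance, keep only the terms that compare the lowest and highest states. This gives $\Gamma\ge\alpha_i\beta_i/q^4$. Likewise, $\Gamma\ge\alpha_j\beta_j/q^4$.

Put $\eta=8q^4\delta\le1/8$, and label the two causes so that $\beta_j\ge\beta/2$. From $\alpha_j\beta_j\le\eta\alpha\beta$ we get $\alpha_j\le2\eta\alpha$.

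Raising $C_j$ increases $f$ by an amount between 0 and $\alpha_j$ at both the lowest and the highest state of $C_i$. So the ranges of $C_i$ at any two points of $F$ differ by at most $\alpha_j$. Its range at $x$ is therefore at least

$$\alpha_i-\alpha_j=\alpha-2\alpha_j\ge(1-4\eta)\alpha\ge\alpha/2,$$

whereas the range of $C_j$ at $x$ is at most $2\eta\alpha$.

Thus, for any two causes, the smaller range at $x$ is at most $4\eta$ times the larger. Arrange the $n$ ranges in decreasing order. The first is at most 1, so the last is at most $(4\eta)^{n-1}=(32q^4\delta)^{n-1}$. □

## References

- Cartwright, N. [1979]: 'Causal Laws and Effective Strategies', *Noûs*, **13**, pp. 419–37.
- De Valk, V. [1993]: 'Hilbert Space Representations of *m*-Dependent Processes', *Annals of Probability*, **21**, pp. 1550–70.
- Eells, E. and Sober, E. [1983]: 'Probabilistic Causality and the Question of Transitivity', *Philosophy of Science*, **50**, pp. 35–57.
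- Esary, J. D., Proschan, F. and Walkup, D. W. [1967]: 'Association of Random Variables, with Applications', *Annals of Mathematical Statistics*, **38**, pp. 1466–74.
- Fallat, S., Lauritzen, S., Sadeghi, K., Uhler, C., Wermuth, N. and Zwiernik, P. [2017]: 'Total Positivity in Markov Structures', *Annals of Statistics*, **45**, pp. 1152–84.
- Fortuin, C. M., Kasteleyn, P. W. and Ginibre, J. [1971]: 'Correlation Inequalities on Some Partially Ordered Sets', *Communications in Mathematical Physics*, **22**, pp. 89–103.
- Harris, T. E. [1960]: 'A Lower Bound for the Critical Probability in a Certain Percolation Process', *Proceedings of the Cambridge Philosophical Society*, **56**, pp. 13–20.
- Hofer-Szabó, G. and Rédei, M. [2004]: 'Reichenbachian Common Cause Systems', *International Journal of Theoretical Physics*, **43**, pp. 1819–26.
- Šimeček, P. [2027]: 'Conditional-Independence Structures of Four Binary Variables', arXiv:2612.43101.
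- Sober, E. and Steel, M. [2013]: 'Screening-Off and Causal Incompleteness: A No-Go Theorem', *British Journal for the Philosophy of Science*, **64**, pp. 513–50.
- VanderWeele, T. J. [2008]: 'The Sign of the Bias of Unmeasured Confounding', *Biometrics*, **64**, pp. 702–6.
- VanderWeele, T. J. and Robins, J. M. [2009]: 'Properties of Monotonic Effects on Directed Acyclic Graphs', *Journal of Machine Learning Research*, **10**, pp. 699–718.

*Note on methods.* Writing probabilities as products of operators, and obtaining independence from an average of rank one, is a known device in the theory of one-dependent processes (De Valk [1993]). The proofs of Theorems 2a, 2b, and 3b adapt it by using two products in opposite orders, which is what allows screening-off by the composite cause and unanimity to hold as well.
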